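# Nothing is lost by linearity: a minimax Gauss–Markov theorem for misspecified regression with dependent errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider regression with a misspecification bounded in Euclidean norm, and with errors restricted only through their mean and covariance matrix. We prove that, when the overall scale is unknown, the minimax linear estimate is exactly minimax among all estimates. This holds for every design, sample size and quadratic loss, and for every compact convex class of positive definite covariance bounds. When the scale is known the conclusion persists if one or two quantities are estimated, and can fail for three. In the approximately linear model of robust design theory we identify the minimax estimate, which is a generalized least squares (GLS) estimate, and reduce the joint choice of design and estimate to a convex problem. With $p$ regressors and its own best design, ordinary least squares (OLS) loses a factor of at most $(1/2+o(1))\sqrt p$, and this is sharp.

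## 1. Introduction and summary

An investigator who doubts both the fitted response and the independence of the errors has many estimates to choose from. Besides OLS and GLS there are feasible GLS, M-estimates, and procedures that begin with a test of fit. Wiens (2025) compared the first two. He showed that OLS is minimax within the GLS class if the response is correct or the design is uniform on its support, and that otherwise it often is not. Minimax precision matrices and designs were found by numerical search, and the results suggested that OLS is nearly minimax once the design is well chosen.

A GLS estimate with a fixed precision matrix is linear in the data. The comparison therefore leaves out every procedure that tries to learn the dependence, or the misspecification, from the residuals. In this article we ask whether any such procedure can lower the maximum loss.

For a correct response the answer has long been known to be no, since normal errors are least favourable (Radner 1958). In the presence of bias that argument fails: with normal errors and a bounded parameter, linear estimates can be strictly improved. Minimax *linear* estimation under ellipsoidal constraints is well understood (Läuter 1975; Pilz 1986; Christopeit and Helmes 1996), but its comparisons with nonlinear estimation have been approximate. Pinsker (1980) proved asymptotic minimaxity. Donoho, Liu and MacGibbon (1990) and Donoho (1994) obtained the factor $1.25$, for sequence models and for single linear functionals respectively. For general designs and losses, Juditsky and Nemirovski (2018), whose covariance classes we adopt, and Pathak, Wainwright and Xiao (2024) proved optimality up to logarithmic or constant factors. Exact optimality is known when the errors are deterministic and lie in an ellipsoid (Melkman and Micchelli 1979). Hansen (2022) proposed dropping linearity from the Gauss–Markov theorem while keeping unbiasedness, but Pötscher and Preinerstorfer (2022) showed that his condition brings linearity back. We impose no condition on the estimate.

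Our main result, Theorem 1, is that the factor is exactly one when, as in Wiens (2025), the errors are restricted only through two moments and the investigator specifies only the relative sizes of the misspecification and the random error. Theorem 2 treats the case in which the absolute sizes are also known. There the answer depends on the dimension of the target: linear estimates are always minimax in dimensions one and two, but not in dimension three.

In §4 we apply these results to the integrated mean squared prediction error (IMSPE), and obtain the minimax estimate and its loss for every design. In §5 we optimize the design as well, and find the largest possible cost of insisting on OLS. Proofs are in the Appendix. Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, $\preceq$ is the Loewner ordering, and $e_j$ is the $j$th unit vector.

## 2. A lemma on residuals confined to the axes

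Consider the model and target
$$
y=X\theta+Z\beta+\varepsilon,\qquad \gamma=K_1\theta+K_2\beta\in\mathbb R^m. \tag{1}
$$
Here $X$ is $n\times p$ of rank $p\ge0$, the parameter $\theta$ is unrestricted, and $Z\beta$ is the misspecification. An *estimate* is any measurable function $\delta(y)$, and the loss is $\|\delta(y)-\gamma\|^2$. Other quadratic losses are absorbed into $K_1$ and $K_2$. Let $U$ be any $n\times(n-p)$ matrix of full column rank with $U'X=0$, so that $U'y$ gives coordinates for the residuals.

**Lemma 1.** *Let $(\beta,\varepsilon)$ be random with finite support, and let $L$ satisfy $LX=K_1$. Put $w=Z\beta+\varepsilon$, $r=U'w$ and $\Delta=Lw-K_2\beta$. For an estimate $\delta$ and $s\ne0$ define*
$$
\mathcal L(\theta,s)=s^{-2}E\|\delta(X\theta+sw)-K_1\theta-sK_2\beta\|^2 .
$$
*(i) If $E(\Delta\mid r)=0$, then $\sup_\theta\mathcal L(\theta,1)\ge E\|\Delta\|^2$.*

*(ii) If $E(\Delta r')=0$ and $r$ never has more than one non-zero coordinate, then $\sup_{\theta,s}\mathcal L(\theta,s)\ge E\|\Delta\|^2$.*

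The proof uses averaging of the Hunt–Stein type (Kiefer 1957), which leaves only those corrections to $Ly$ that are odd and homogeneous in the residuals. The point of (ii) is that every such function is linear on the union of the coordinate axes. Lack of correlation then does the work that ordinarily requires normality. We show next that distributions on the axes are rich enough to be least favourable.

## 3. Minimax estimates in the general linear model

Let $\mathcal C$ be a compact convex set of positive definite $n\times n$ matrices. For $\sigma>0$ let $\mathcal P_\sigma$ consist of all parameters and error distributions in (1) with
$$
\|\beta\|\le\sigma,\qquad E\varepsilon=0,\qquad \operatorname{cov}(\varepsilon)\preceq\sigma^2C\ \text{ for some } C\in\mathcal C .
$$
Any ellipsoidal bound on $\beta$ can be put in this form. Define
$$
R_\sigma(\delta)=\sigma^{-2}\sup_{\mathcal P_\sigma}E\|\delta(y)-\gamma\|^2 .
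$$
For a linear estimate $Ly$ this is finite only if $LX=K_1$, and then for every $\sigma$ it equals
$$
R(L)=\max_{C\in\mathcal C}\operatorname{tr}(LCL')+\|LZ-K_2\|^2. \tag{2}
$$
This function is strictly convex and coercive. Let $L_*$ be its minimizer subject to $LX=K_1$, and put $R_*=R(L_*)$.

**Theorem 1.** *The estimate $L_*y$ is minimax among all estimates:*
$$
\inf_\delta\ \sup_{\sigma>0}R_\sigma(\delta)=R_* .
$$
*There is $C_*\in\mathcal C$ for which this remains true when $\mathcal P_\sigma$ is restricted to $\|\beta\|=\sigma$ and to finitely supported errors with $\operatorname{cov}(\varepsilon)=\sigma^2C_*$.*

**Remark 1.** If $\delta(cy)=c\,\delta(y)$ for all $c>0$, then $R_\sigma(\delta)$ does not depend on $\sigma$. For such estimates $R_\sigma(\delta)\ge R_*$ at each fixed $\sigma$. They include the usual feasible GLS estimates, M-estimates with an equivariant estimate of scale, and estimates chosen after an $F$-test.

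**Example 1: Ridge regression.** With $p=0$, (1) is a linear model with a bounded signal-to-noise ratio, and $L_*y$ is the ridge-type estimate of the minimax linear theory. In a finite sequence model it is Pinsker's estimate. By Theorem 1 these are minimax at every sample size.

**Example 2: Correlated errors with equal variances.** Take $\mathcal C$ to be the MA(1) correlation matrices with lag-one correlation in a closed subinterval of $[-1/2,1/2]$. Theorem 1 applies, although no member of this class dominates another.

It is natural to ask whether the supremum over $\sigma$ is needed.

**Theorem 2.** *Suppose that $\sigma$ is known, say $\sigma=1$.*

*(i) If $m\le2$, then $\inf_\delta R_1(\delta)=R_*$. This remains true when $\mathcal P_1$ is restricted as in Theorem 1.*

*(ii) There is a model with $p=0$, with non-singular $3\times3$ matrices $Z$ and $K_2$, and with $\mathcal C$ a single matrix, in which $\inf_\delta R_1(\delta)<R_*$.*

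Part (i) uses two-point distributions, as did Hodges and Lehmann (1950) in nonparametric minimax problems. It rests on the fact that an odd function of two signs is linear. For three signs this is false, and (ii) shows that no other construction can take its place.

## 4. Minimax estimates in misspecified response models

We now take the model of Wiens (2025), a finite version of that of Huber (1975). On a design space $\{x_1,\dots,x_N\}$,
$$
Y(x)=f'(x)\theta+\psi(x)+\varepsilon .
$$
The matrix $F$ with rows $f'(x_i)$ has rank $p<N$, and the vector $\psi=(\psi(x_i))$ satisfies $F'\psi=0$ and $\|\psi\|\le\tau$. The errors have mean zero, and their covariance matrix has norm at most $\eta^2$ in some induced matrix norm. Such a class contains $\eta^2I_n$, and each of its members is $\preceq\eta^2I_n$, because an induced norm bounds the spectral radius. The IMSPE of an estimate $\hat\theta$ is
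$$
E\|F(\hat\theta-\theta)\|^2+\|\psi\|^2 .
$$
The investigator specifies $\nu=\tau^2/(\tau^2+\eta^2)\in(0,1)$.

A design $\xi$ places $n_i$ observations at $x_i$. Let $J$ be its $n\times N$ indicator matrix, so that $J'J=D=\operatorname{diag}(n_i)$ and $X=JF$, assumed of rank $p$. Define $\mathcal I_\nu(\xi,\hat\theta)$ to be the supremum of $\text{IMSPE}/(\tau^2+\eta^2)$ over $\theta$, $\psi$, the error distribution, and all $(\tau,\eta)$ with the given $\nu$. For GLS estimates this is the criterion of Wiens (2025, Theorem 1). Put
$$
\mathcal I^*_\nu(\xi)=\inf_{\hat\theta}\mathcal I_\nu(\xi,\hat\theta),
$$
with the infimum taken over all estimates. We reparameterize so that $F=Q$ has orthonormal columns, and define
$$
D_\omega=\operatorname{diag}\Big(\frac{n_i}{1-\nu+\nu\omega n_i}\Big),\qquad \omega\ge0 .
$$

**Theorem 3.** *(i) For every design,*
$$
\mathcal I_\nu^*(\xi)=\min_{A'Q=I_p}\Big\{(1-\nu)\sum_{i}\frac{\|a_i\|^2}{n_i}+\nu\|A\|^2\Big\}
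=\max_W\sum_{k=1}^p w_k'(Q'D_{\omega_k}Q)^{-1}w_k . \tag{3}
$$
*Here $A$ is $N\times p$ with rows $a_i'$, and $a_i=0$ if $n_i=0$. The maximum is that of a concave function of the $p\times p$ matrices $W\succeq0$ with unit trace, and $W=\sum_k\omega_kw_kw_k'$ is a spectral decomposition.*

*(ii) Let $W$ be a maximizer, and let $\bar y$ be the vector of means at the design points, with zeros off the support. The estimate defined by*
$$
w_k'\hat\theta_*=w_k'(Q'D_{\omega_k}Q)^{-1}Q'D_{\omega_k}\bar y,\qquad k=1,\dots,p, \tag{4}
$$
*is a GLS estimate, and $\mathcal I_\nu(\xi,\hat\theta_*)=\mathcal I^*_\nu(\xi)$.*

*(iii) Suppose that $\tau$ and $\eta$ are both known. Then $\hat\theta_*$ is still minimax among all estimates if $p\le2$, and for every $p$ if the largest $n_i$ is at most four times the smallest positive $n_i$. For each $p\ge3$ there are a model, a design and values of $\tau$ and $\eta$ for which it is not.*

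**Remark 2.** Along each direction $w_k$, (4) is a weighted least squares estimate, which discounts replicates to an extent governed by $\omega_k$. If the design is uniform on its support, then every $D_\omega$ is proportional to $D$ and (4) is OLS. In general, (3) replaces a search over $n\times n$ precision matrices by a concave problem in $p\times p$ matrices, whose every feasible point gives a lower bound valid for all estimates.

**Remark 3.** The least favourable errors in our proofs have covariance matrix $\eta^2I_n$, but they are in general dependent. The conclusion of Wiens (2025) that *uncorrelated* errors are least favourable thus extends to the class of all estimates. We make no such claim for independent errors. For i.i.d. errors, Hu and Wiens (2026) give an asymptotic design theory for M-estimates.

## 5. Minimax designs and the cost of ordinary least squares

Since (3) is the minimax loss over all estimates, minimizing it over $\xi$ solves the joint problem of design and estimation. Designs have previously been optimized jointly with a single set of regression weights (Wiens 2000), and numerically with a precision matrix (Wiens 2025).

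**Theorem 4.** *Put $\kappa=\sqrt p/2$.*

*(i) The value (3) is a convex function of $(n_1,\dots,n_N)$. Its minimum over real $n_i\ge0$ with sum $n$ is*
$$
\min_{A'Q=I_p}\Big\{\frac{1-\nu}{n}\Big(\sum_i\|a_i\|\Big)^2+\nu\|A\|^2\Big\}, \tag{5}
$$
*attained at $n_i\propto\|a_i\|$. No $n$-point design and estimate have smaller loss, and rounding the $n_i$ upwards gives a design with at most $n+N$ points and no greater loss.*

*(ii) Given any design $\xi$, let $\tilde\xi$ retain $\min(n_i,t)$ of the observations at $x_i$, where $t=\lceil2\sqrt p\,(1-\nu)/\nu\rceil$. Then*
$$
\mathcal I_\nu(\tilde\xi,\hat\theta_{\rm OLS})\le(\kappa+\sqrt\kappa+1)\,\mathcal I^*_\nu(\xi).
$$

*(iii) For every $p$ there are a model and a sample size $n$ for which, with $\nu=1/2$ and minima taken over designs with at most $n$ points,*
$$
\min_\xi\mathcal I_\nu(\xi,\hat\theta_{\rm OLS})\ge(\kappa-1)\min_\xi\mathcal I_\nu^*(\xi).
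$$

The convex program (5) is the allocation problem of Elfving (1952) with one added term for bias. Parts (ii) and (iii) show that the worst-case cost of OLS, when it is given its own best design, is asymptotic to $\sqrt p/2$. The suggestion that a sensible design makes OLS almost minimax is therefore correct up to a factor depending on $p$ alone, even against nonlinear competitors, and a cap on replication achieves this. No factor independent of $p$ is possible.

These results concern fixed designs. Randomized and sequential designs are not covered, and we have not determined how large the gain in Theorem 2(ii) can be.

## Appendix: Derivations

We use the minimax theorem of Sion (1958) in the following form. Suppose that $\phi(a,b)$ is continuous and convex in $a$ on a convex set, and continuous and concave in $b$ on a compact convex set. Then $\inf_a\max_b\phi=\max_b\inf_a\phi$.

### Proof of Lemma 1

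Write $w=Xu+\tilde Ur$ with $\tilde U=U(U'U)^{-1}$, and put $h(y)=\delta(y)-Ly$. Then
$$
\mathcal L(\theta,s)=E\big\|\Delta+s^{-1}h\big(X(\theta+su)+s\tilde Ur\big)\big\|^2 .
$$
Let $s$ be a bounded non-zero random variable, independent of $(\beta,\varepsilon)$, and let $c$ bound $\|su\|$. Average over $s$, and over $\theta$ uniform on the ball of radius $b>c$. Substitute $t=\theta+su$ and retain only $\|t\|\le b-c$. For each fixed $t$ the term in $h$ is a function of $sr$ alone, so the average is at least $(1-c/b)^p$ times the right side of (A.1) below. Letting $b\to\infty$,
$$
\sup_\theta E\mathcal L(\theta,s)\ge\inf_gE\|\Delta+s^{-1}g(sr)\|^2. \tag{A.1}
$$
Taking $s\equiv1$ gives (i).

For (ii), let $s$ have density $1/(2|s|\log b)$ on $1\le|s|\le b$. The events $\{r=0\}$ and $\{r_j\neq0\}$, $j\le n-p$, partition the sample space. The first contributes at least $E(\|\Delta\|^2;r=0)$ to the expectation in (A.1), since $Es^{-1}=0$. Let the non-zero values of all $|r_j|$ lie in $[a_0,a_1]$, with $a_0>0$. On $\{r_j\ne0\}$ substitute $t=sr_j$ and retain only $a_1\le|t|\le a_0b$. This event contributes at least
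$$
\int_{a_1\le|t|\le a_0b}E\Big(\Big\|\Delta+r_j\frac{g(te_j)}{t}\Big\|^2;\,r_j\ne0\Big)\frac{dt}{2|t|\log b}
\ \ge\ \frac{\log(a_0b/a_1)}{\log b}\,E(\|\Delta\|^2;r_j\ne0),
$$
because $E(\Delta r_j)=0$. Sum the contributions and let $b\to\infty$. ∎

### Proof of Theorem 1

*A saddle point.* The risk (2) is the maximum of
$$
\phi(L;C,\Sigma)=\operatorname{tr}(LCL')+\operatorname{tr}\{(LZ-K_2)\Sigma(LZ-K_2)'\}
$$
over $C\in\mathcal C$ and $\Sigma\succeq0$ with $\operatorname{tr}\Sigma=1$. By the minimax theorem there is a pair $(C_*,\Sigma_*)$ such that $L_*$ minimizes $\phi(\cdot\,;C_*,\Sigma_*)$, with value $R_*$. Put $B=L_*Z-K_2$. Since $L_*+GU'$ is feasible for every $G$,
$$
(L_*C_*+B\Sigma_*Z')U=0. \tag{A.2}
$$
Suppose that $(\beta,\varepsilon)$ has finite support and
$$
\|\beta\|=1,\quad E\beta\beta'=\Sigma_*,\quad E(\varepsilon\mid\beta)=0,\quad\operatorname{cov}(\varepsilon\mid\beta)=C_*. \tag{A.3}
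$$
Take $L=L_*$ in Lemma 1, so that $\Delta=B\beta+L_*\varepsilon$. Then $E\|\Delta\|^2=R_*$, and $E(\Delta r')=0$ by (A.2). Conditioning on $\beta$ shows that $\mathcal L(\theta,s)\le R_{|s|}(\delta)$, even for the restricted class. It therefore suffices to satisfy (A.3) with $r$ confined to the axes.

*Reduction to the residuals.* Choose $U$ so that $U'C_*U=I$. Suppose that, given $\beta$, a vector $r$ has mean $U'Z\beta$ and covariance matrix $I$. Let $z$ be independent of $(\beta,r)$ and finitely supported, with mean zero and covariance matrix $(X'C_*^{-1}X)^{-1}$. Put
$$
\varepsilon=C_*U(r-U'Z\beta)+Xz. \tag{A.4}
$$
Then $U'(Z\beta+\varepsilon)=r$. The conditions on $\varepsilon$ in (A.3) hold, by the identity $C_*UU'C_*+X(X'C_*^{-1}X)^{-1}X'=C_*$.

*The distribution of $\beta$.* By rotating $U$ we may also make $U'Z\Sigma_*Z'U$ diagonal. The rows of $U'Z\Sigma_*^{1/2}$ are then orthogonal. Normalize the non-zero rows, extend them to an orthonormal basis $\{o_k\}$, and put $b_k=\Sigma_*^{1/2}o_k$. Each $U'Zb_k$ has at most one non-zero coordinate, $\sum b_kb_k'=\Sigma_*$, and $\sum\|b_k\|^2=1$. Let $\beta=b_k/\|b_k\|$ with probability $\|b_k\|^2$. The conditions on $\beta$ in (A.3) hold.

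*The distribution of $r$.* Put $\ell=n-p$; if $\ell=0$ there is nothing to construct. Given $\beta$, write $U'Z\beta=ae_j$ and $\pi=1/(1+a^2)$. If $a\ne0$, place mass $1-\pi$ at $(a+1/a)e_j$. On every axis $i$ not so used, place mass $\pi/(2\ell)$ at each of $\pm(\ell/\pi)^{1/2}e_i$. Place any remaining mass at the origin. This distribution lies on the axes, has mean $ae_j$, and has second moment matrix $I+a^2e_je_j'$, as required. Lemma 1(ii) completes the proof. ∎

### Proof of Theorem 2(i)

If $B\ne0$, the range of $\Sigma_*$ lies in the top eigenspace of $B'B$, so that $\Sigma_*$ has rank at most $m\le2$. If $B=0$, neither (A.2) nor $E\|\Delta\|^2$ involves $\Sigma_*$, and we replace it by any matrix $\Sigma_*\succeq0$ of rank one and unit trace.

With $U'C_*U=I$, choose an orthonormal basis $\{o_j\}$ of the range of $\Sigma_*$ for which the vectors $U'Zo_j$ are orthogonal. Rotate $U$ so that the non-zero ones lie along distinct axes. Put $\sigma_{ij}=o_i'\Sigma_*o_j$ and $\beta=\sum_js_j\sigma_{jj}^{1/2}o_j$. Here the $s_j$ are random signs with a centrally symmetric joint distribution and, if there are two, $Es_1s_2=\sigma_{12}/(\sigma_{11}\sigma_{22})^{1/2}$. Then $\|\beta\|=1$ and $E\beta\beta'=\Sigma_*$.

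The $i$th coordinate of $U'Z\beta$ has a constant absolute value $a_i$, and at most two of the $a_i$ are non-zero. Given $\beta$, let the $r_i$ be independent, with values $\pm(1+a_i^2)^{1/2}$ and means $(U'Z\beta)_i$. Their variances are one, so (A.4) yields (A.3).

Now $E(\beta\mid r)$ is an odd function of the signs of at most two of the $r_i$, and hence is linear in $r$. By (A.4), so is $E(\Delta\mid r)$. Since $E(\Delta r')=0$ it vanishes, and Lemma 1(i) applies. ∎

### Proof of Theorem 2(ii)

With $x=Z\beta$, the models in question have the form
$$
y=x+\varepsilon,\quad x'Sx\le1,\quad\operatorname{cov}(\varepsilon)\preceq C,\quad\text{loss }(\delta-x)'\Omega(\delta-x), \tag{A.5}
$$
for arbitrary positive definite $3\times3$ matrices $S$, $C$ and $\Omega$. We suppose that a linear estimate is minimax in every such model, and derive a contradiction.

*Step 1: a least favourable distribution.* Fix a small $\mu>0$, and an integer $k$ so large that $q=2^{-1/k}$ satisfies $1-q\le\mu^2$. Put $v=\mu(1-\mu)/2$. For $0<h\le(1-q)/2$ define
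$$
\Sigma=\operatorname{diag}\{v,v,(\tfrac12-\mu)^2\},\quad\Lambda=\operatorname{diag}(q^2,q,1-h),\quad S=4\{(1-h)\mathbf 1\mathbf 1'+hI\},
$$
and take $C=(\Lambda^{-1}-I)\Sigma$ and $\Omega=(I-\Lambda)^{-1}S(I-\Lambda)^{-1}$.

The risk of $u=\Lambda y$ is $x'Sx+\operatorname{tr}\{\Omega\Lambda\operatorname{cov}(\varepsilon)\Lambda\}$. It attains its maximum exactly when $x'Sx=1$ and $\operatorname{cov}(\varepsilon)=C$. Also $\operatorname{tr}(S\Sigma)=1$, and $\Lambda=\Sigma(\Sigma+C)^{-1}$ is the best linear map when $x$ and $\varepsilon$ have second moment matrices $\Sigma$ and $C$. Thus $u$ is the minimax linear estimate, with maximum risk $R_*$.

Consider the joint distributions of $(x,y)$ with $x'Sx\le1$, $E(y\mid x)=x$ and $\operatorname{cov}(y\mid x)\preceq C$. They form a convex set, which is tight because second moments are bounded. It is weakly closed: on testing against continuous functions of $x$, the mean condition passes to limits by uniform integrability and the covariance bound by Fatou's lemma.

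Apply the minimax theorem to this compact set and to the continuous estimates with values in the ellipsoid. Such estimates approximate $E(x\mid y)$ in mean square, so by our supposition some member of the set has Bayes risk at least $R_*$. Under that distribution $u$ has risk at most $R_*$. Hence $u$ is the Bayes estimate and its risk equals $R_*$. Almost surely, then,
$$
x'Sx=1,\quad E(x\mid u)=u,\quad E(u\mid x)=\Lambda x,\quad\operatorname{cov}(u\mid x)=\Lambda(I-\Lambda)\Sigma. \tag{A.6}
$$

*Step 2: reduction to the plane.* Let $\mathcal K$ be the closed convex hull of the support of $x$. By (A.6),
$$
u\in\mathcal K\ \text{ a.s.},\qquad\Lambda\mathcal K\subseteq\mathcal K. \tag{A.7}
$$
So $|\mathbf 1'\Lambda^jx|\le1$ on $\mathcal K$ for $j=0,1,2$. The diagonal entries of $\Lambda$ remain separated as $h\to0$, so these inequalities bound $\mathcal K$ uniformly in $h$. A weak limit of the distributions of $(x,u)$ therefore satisfies (A.6) with $h=0$.

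In this limit $u_3=x_3$, so the last three relations of (A.6) also hold conditionally on $x_3$. Put $\lambda_1=q^2$ and $\lambda_2=q$. For $i,j\le2$ we get $E(x_i\mid x_3)=\lambda_iE(x_i\mid x_3)$, so that these means vanish. With $m_{ij}=E(x_ix_j\mid x_3)$, the equality $E(x_iu_j\mid x_3)=E(u_iu_j\mid x_3)$ reads
$$
\lambda_jm_{ij}=\lambda_i\lambda_jm_{ij}+\lambda_i(1-\lambda_i)v\,I(i=j).
$$
Hence $m_{ij}=vI(i=j)$. Since $(x_1+x_2+x_3)^2=1/4$, it follows that $x_3^2=1/4-2v=(1/2-\mu)^2$.

After changing all signs if necessary, we condition on the event $x_3=\mu-1/2$, of positive probability, and discard the third coordinates. We obtain $x,u\in\mathbb R^2$ with
$$
Ex=0,\quad Exx'=vI,\quad E(x\mid u)=u,\quad E(u\mid x)=\Lambda x,\quad\operatorname{cov}(u\mid x)=\operatorname{diag}(v_1,v_2),
$$
where now $\Lambda=\operatorname{diag}(q^2,q)$ and $v_i=\lambda_i(1-\lambda_i)v$. Moreover $\pi(x)=\mu+x_1+x_2$ takes only the values $0$ and $1$, the latter with probability $\mu$.

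Property (A.7) holds for this planar distribution. Thus $\pi(x)$ and $\pi(\Lambda^kx)=\mu+x_1/4+x_2/2$ both lie in $[0,1]$, and so $\mathcal K\subseteq[-6,6]^2$. All constants implied by $O(\cdot)$ below are absolute.

*Step 3: an upper bound.* The polynomial $g(x,u)=u_1u_2(x_1u_2-x_2u_1)$ has mean zero, because $E(x\mid u)=u$. Expand it in $u$ about $\Lambda x$. The constant term is $q^4(1-q)x_1^2x_2^2$, the linear term has mean zero, and the remainder is $O(\|x\|\,\|u-\Lambda x\|^2)$. Since $E\|x\|\le\mu^{1/2}$ and $v_1+v_2=O((1-q)\mu)$,
$$
E(x_1^2x_2^2)=O(\mu^{3/2}). \tag{A.8}
$$

*Step 4: a lower bound.* At support points with $\pi(x)=0$ we have $0\le\pi(\Lambda x)=(1-q)(\mu-qx_1)$, so that $x_1\le2\mu$. Among the support points with $\pi(x)=1$, let $z$ have the largest first coordinate. The affine functions
$$
g_1(x)=1-\pi(x),\qquad g_2(x)=2\mu+(z_1-2\mu)\pi(x)-x_1
$$
are non-negative on $\mathcal K$ and vanish at $z$. By (A.7),
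$$
0\le E\{g_1(u)g_2(u)\mid x\}=g_1(\Lambda x)g_2(\Lambda x)+v_1-(z_1-2\mu)(v_1+v_2).
$$
By continuity the right side is non-negative at $x=z$, where its first term is $O((1-q)^2)$. Since $v_1/v_2=q(1+q)\le2$ and $1-q\le\mu^2$, we obtain $z_1\le2/3+O(\mu)$.

For small $\mu$, therefore, $x_2=1-\mu-x_1\ge1/4$ whenever $\pi(x)=1$. As $E\{x_1\pi(x)\}=v$, the Cauchy–Schwarz inequality gives
$$
E(x_1^2x_2^2)\ge\frac{E\{x_1^2\pi(x)\}}{16}\ge\frac{v^2}{16\mu}\ge\frac{\mu}{256}.
$$
For small $\mu$ this contradicts (A.8). ∎

### Proof of Theorem 3

*Parts (i) and (ii).* Put $\rho=\nu/(1-\nu)=\tau^2/\eta^2$. Complete $Q$ to an orthogonal matrix $(Q,Q_*)$, and write $\psi=Q_*\beta$. This is model (1) with
$$
Z=JQ_*,\quad K_1=I_p,\quad K_2=0,\quad\sigma=\tau,\quad\mathcal C=\{I_n/\rho\}.
$$
The IMSPE adds $\|\psi\|^2\le\tau^2$ to the risk. The lower bound in Theorem 1 uses only $\|\psi\|=\tau$ and covariance matrix $\eta^2I_n$. Hence $\mathcal I^*_\nu(\xi)=\nu(R_*+1)$, and this is attained by a linear estimate.

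If $LX=I_p$, then $A=J'L'$ satisfies $A'Q=I_p$ and $\|LZ\|^2+1=\|A\|^2$. So
$$
\mathcal I_\nu(\xi,Ly)=(1-\nu)\operatorname{tr}(LL')+\nu\|A\|^2. \tag{A.9}
$$
For given $A$ the trace is smallest when $L'=JD^+A$, where $D^+$ is the Moore–Penrose inverse. Then $Ly=A'\bar y$, and we have the first expression in (3).

Now write $\|A\|^2=\max_W\operatorname{tr}(WA'A)$ and interchange the minimum and maximum. For fixed $W$ the objective is
$$
\sum_k(Aw_k)'\{(1-\nu)D^++\nu\omega_kI\}(Aw_k),
$$
with the separate constraints $Q'Aw_k=w_k$. Its unique minimizer has
$$
Aw_k=D_{\omega_k}Q(Q'D_{\omega_k}Q)^{-1}w_k .
$$
This gives the second expression in (3), which is concave as a minimum of affine functions of $W$. At a saddle point it gives (4).

Finally let $M=I_n-X(X'X)^{-1}X'$. The matrix $P=L'L+M$ is positive definite, with $PX=L'$ and $X'PX=I_p$. So $Ly$ is the GLS estimate with precision matrix $P$.

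*Part (iii), minimaxity.* For $p\le2$ use Theorem 2(i) in place of Theorem 1. Now let $p$ be arbitrary, and suppose that the positive $n_i$ lie in $[d/2,2d]$. Scale so that $\eta=1$ and $\tau^2=\rho$.

Let $A$, $W$ and $L$ be optimal. Put $\lambda=\|A\|^2\ge1$, and let $\Pi$ be the orthogonal projection onto the range of $W$. At the saddle point $A'A\Pi=\lambda\Pi$. The formula for $Aw_k$ shows that $J(D^++\rho\omega_kI)Aw_k$ lies in the column space of $X$, that is,
$$
ML'w_k=-\rho\omega_kMJAw_k. \tag{A.10}
$$
If $\lambda=1$ then $A=Q$, so that $B=LZ=0$, and the proof of Theorem 2(i) applies whatever the value of $p$. Assume then that $\lambda>1$.

Put $G=LML'$ and $c=\lambda/(2d)$. We claim that
$$
0\preceq c\Pi-G\preceq(X'X)^{-1}. \tag{A.11}
$$
The second inequality holds because $G+(X'X)^{-1}=LL'=A'D^+A\succeq A'A/(2d)\succeq c\Pi$. For the first, (A.10) and $L'=JD^+A$ give
$$
ML'=MJ(D^+-I/d)A\sum_k\frac{d\rho\omega_k}{1+d\rho\omega_k}w_kw_k' .
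$$
Here $\|J(D^+-I/d)\|^2=\max_{n_i>0}(1-n_i/d)^2/n_i\le1/(2d)$. So $\|ML'\|^2\le c$ and $ML'=ML'\Pi$, and the claim follows.

Define $T=c^{-1/2}\{ML'+X(c\Pi-G)\}$. Then $T=T\Pi$, $LT=c^{1/2}\Pi$ and $MT=c^{-1/2}ML'$. By (A.11),
$$
cT'T=G+(c\Pi-G)X'X(c\Pi-G)\preceq c\Pi .
$$
Thus $I-TT'\succeq0$, and also $M(I-TT')L'=0$. Let $\zeta_1,\zeta_2$ be independent and finitely supported, with mean zero and covariance matrix $I-TT'$. Since $I-XL=(I-XL)M$, the vector $\zeta=(I-XL)\zeta_1+XL\zeta_2$ has this same covariance matrix. Moreover $M\zeta=M\zeta_1$ and $L\zeta=L\zeta_2$ are independent.

For each $k$ with $\omega_k>0$, put $b_k=\{\rho\omega_k(\lambda-1)\}^{1/2}$ and let $s_k$ be a symmetric random sign. Given $s_k$, let $t_k$ take the values $\pm(1+c/b_k^2)^{1/2}$ with mean $-c^{1/2}s_k/b_k$. Then $z_k=t_k+c^{1/2}s_k/b_k$ has conditional mean zero and variance one. Take the pairs $(s_k,t_k)$ to be independent of each other and of $\zeta$, and set
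$$
\psi=\frac{(A-Q)\sum_ks_kb_kw_k}{\lambda-1},\qquad\varepsilon=T\sum_kz_kw_k+\zeta .
$$
Since $(A-Q)'(A-Q)=A'(A-Q)=A'A-I$, we have $Q'\psi=0$ and $\|\psi\|^2=\rho$. Given $\psi$, the error has mean zero and covariance matrix $I_n$. Using (A.10),
$$
M(J\psi+\varepsilon)=c^{-1/2}\sum_kt_kML'w_k+M\zeta,\qquad
\Delta=\sum_k(b_ks_k+c^{1/2}z_k)w_k+L\zeta .
$$
The variable $b_ks_k+c^{1/2}z_k$ has mean zero and is uncorrelated with the two-valued $t_k$. Its conditional mean given $t_k$ is therefore zero, and so $E(\Delta\mid r)=0$. Finally, $E\|\Delta\|^2+\rho=\operatorname{tr}(LL')+\rho\lambda$ is the maximum IMSPE of $\hat\theta_*$. Lemma 1(i) completes the argument.

*Part (iii), the counterexample.* Take a model (A.5) and an estimate $\delta$ with maximum risk $R<R_*$. After a linear change of coordinates we may assume that $S+\Omega=I$ and that $C=\operatorname{diag}(c_1,c_2,c_3)$. Put $H=(S^{-1}-I)^{1/2}$, and take $N=6$, $p=3$, $\tau=1$ and $F=(I,H)'$. The contaminants are the vectors $\psi=(-HS,\,S)'x$, for which $\|\psi\|^2=x'Sx\le1$.

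Place $n_0$ observations at each of the first three points, and $\lceil\eta^2/c_j\rceil+1$ at the $j$th of the others. With $\bar y_1$ and $\bar y_2$ the two vectors of means,
$$
\tilde y=\bar y_2-H\bar y_1=x+\bar\varepsilon_2-H\bar\varepsilon_1 .
$$
For $n_0$ sufficiently large, depending on $\eta$, we have $\operatorname{cov}(\tilde y)\preceq C$.

The estimate $\hat\theta=\bar y_1+HS\delta(\tilde y)$ has error $HS\{\delta(\tilde y)-x\}+\bar\varepsilon_1$, and $SHF'FHS=I-S=\Omega$. By Minkowski's inequality its maximum IMSPE is at most $1+R+o(1)$ as $n_0\to\infty$.

Every unbiased linear function of the means, and in particular $\hat\theta_*$, has this same form with $\delta$ linear. Under uncorrelated errors of variance $\eta^2$ we have $\operatorname{cov}(\tilde y)\succeq(1-o(1))C$ as $\eta\to\infty$, uniformly in $n_0$. So the maximum IMSPE of $\hat\theta_*$ is at least $1+R_*-o(1)$. Choose $\eta$ large, and then $n_0$ large.

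For $p>3$ replace $F$ by $F\oplus I_{p-3}$, with $n_0$ observations at each new point. The contaminants vanish at these points, and the argument is unchanged. ∎

### Proof of Theorem 4

(i) The first objective in (3) is jointly convex in $A$ and $(n_i)$, so its minimum over $A$ is convex in $(n_i)$. By the Cauchy–Schwarz inequality, $\sum\|a_i\|^2/n_i\ge(\sum\|a_i\|)^2/n$, with equality for $n_i\propto\|a_i\|$. The objective is non-increasing in each $n_i$, which gives the statement on rounding.

(ii) Let $A$ be optimal for $\xi$, and put $V=\operatorname{tr}(A'D^+A)$ and $\lambda=\|A\|^2$. Let $m_i=\min(n_i,t)$ and $\tilde D=\operatorname{diag}(m_i)$. On the support of $\xi$,
$$
1/m_i=1/t+d_i,\qquad0\le d_i\le(1-1/t)/n_i .
$$
For $\tilde\xi$, OLS corresponds to $\tilde A=\tilde DQ(Q'\tilde DQ)^{-1}$, which satisfies $\tilde A'\tilde D^+(A-\tilde A)=0$. Its variance term is therefore
$$
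\operatorname{tr}(\tilde A'\tilde D^+\tilde A)\le\operatorname{tr}(A'\tilde D^+A)\le V+p\lambda/t .
$$
For a unit vector $c$ put $\alpha=Ac$ and $\tilde\alpha=\tilde Ac$. The same orthogonality gives
$$
\|\tilde\alpha\|^2-\tilde\alpha'\alpha=t\sum_id_i\tilde\alpha_i(\alpha_i-\tilde\alpha_i)\le\frac t4\sum_id_i\alpha_i^2\le\frac{(t-1)V}{4}.
$$
Hence $\|\tilde A\|\le\lambda^{1/2}+\{(t-1)V/4\}^{1/2}$.

Put $v=(1-\nu)V$ and $b=\nu\lambda$, so that $v+b=\mathcal I^*_\nu(\xi)$. Since $p=4\kappa^2$ and $t-1\le4\kappa/\rho\le t$, the loss of OLS is at most
$$
v+\kappa b+(\sqrt b+\sqrt{\kappa v})^2=(1+\kappa)(v+b)+2\sqrt{\kappa vb}\le(1+\kappa+\sqrt\kappa)(v+b).
$$

(iii) We may assume that $\kappa>1$. Let $f(x_i)=e_i$ for $i\le p$, and let $f(x)=\kappa^{-1/2}p^{-2}\mathbf 1$ at $p^4$ further points. Then $F'F=I+\mathbf 1\mathbf 1'/\kappa$. Take $n=p^4+p^3$. In this parameterization (A.9) reads
$$
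2\,\mathcal I_{1/2}(\xi,Ly)=\operatorname{tr}(FLL'F')+\|FLJ\|^2. \tag{A.12}
$$

First place $p^2$ observations at each of the first $p$ points, with vector of means $\bar y_1$, and one at each of the others. Estimate $\mathbf 1'\theta$ by $\hat s$, equal to $\kappa^{1/2}p^{-2}$ times the sum of these last $p^4$ observations. The estimate $\hat\theta=(I-\mathbf 1\mathbf 1'/p)\bar y_1+\hat s\mathbf 1/p$ is unbiased, and
$$
\|F\hat\theta\|^2=\|(I-\mathbf 1\mathbf 1'/p)\bar y_1\|^2+(1/p+1/\kappa)\hat s^2 .
$$
The two terms of (A.12) are thus $(p-1)/p^2+1+\kappa/p$ and $1+\kappa/p$. Consequently
$$
2(\kappa-1)\min_\xi\mathcal I^*_{1/2}(\xi)\le(\kappa-1)\Big(2+\frac1{2\kappa}+\frac1{4\kappa^2}\Big)\le2\kappa-\frac32 .
$$

It remains to show that (A.12) is at least $2\kappa-3/2$ for OLS, under any design with at most $n$ points. If $m_i$ observations are placed at $x_i$ for $i\le p$, then
$$
X'X=\operatorname{diag}(m_i)+g\mathbf 1\mathbf 1',\qquad0\le g\le(1+1/p)/\kappa .
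$$
Apply OLS to the response equal to $1$ at the first $p$ points and $0$ elsewhere. The resulting vector $\vartheta$ solves $m_i\vartheta_i+g\mathbf 1'\vartheta=m_i$, and $\|FLJ\|^2\ge\|F\vartheta\|^2/p$.

If some $m_i=0$, then non-singularity requires $g>0$ and $m_j>0$ for $j\ne i$. Then $\mathbf 1'\vartheta=0$, $\vartheta_j=1$ for $j\ne i$, and $\vartheta_i=1-p$. So $\|FLJ\|^2\ge p-1\ge2\kappa-1$.

Otherwise put $u=\sum_i1/m_i$ and $a=gu$. Then $\mathbf 1'\vartheta=p/(1+a)$, so that $\|FLJ\|^2\ge4\kappa/(1+a)^2$. The first term of (A.12) is at least
$$
\operatorname{tr}(X'X)^{-1}=u-\frac{g\sum_im_i^{-2}}{1+gu}\ge u-1\ge\frac{\kappa p\,a}{p+1}-1 .
$$
Since $a+4/(1+a)^2\ge2$ for $a\ge0$, the sum of the two terms is at least $2\kappa p/(p+1)-1\ge2\kappa-3/2$. ∎
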